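# Adaptive Distributional Double Q-learning on Narrow Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for tabular categorical ADDQ needs bounded rewards and atoms that cover all conceivable returns, an interval whose length is proportional to the horizon $H$. We replace this assumption by margins around the optimal Q-values. If the temporal difference errors at $Q^*$ are $\sigma$-sub-Gaussian and the atom spacing is $O(\sigma)$, a margin of order $\sigma\sqrt H$, up to logarithms, suffices above $Q^*$. Below $Q^*$, weights that are at least $\beta_0$ cost an additional margin of order $\Gamma\min\{H,\chi\log(2+\chi)\}$, where $\chi=(1-\beta_0)H$ and $\Gamma$ is the largest action gap. With these margins the asymptotic error of the Q-values is almost surely bounded by an explicit constant. The return distributions converge if this constant is below the smallest action gap and the optimal policy is unique. Once $\chi$ exceeds a universal constant, the order of the additional margin is optimal in the worst case, because clipping can trap the two estimators in permanent disagreement. A simple cap on the weights restores the $\sqrt H$ margin on both sides.

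## 1 Introduction

Categorical distributional reinforcement learning (Bellemare et al., 2017) represents return distributions by weights on fixed atoms $\theta_1<\dots<\theta_m$. Targets that fall outside $[\theta_1,\theta_m]$ are clipped. A wide interval needs many atoms for a given resolution, while a narrow interval distorts the expectations that are used to select actions. Without clipping, the expectations follow ordinary Q-learning, and this is how convergence of categorical control is proved (Rowland et al., 2018; Lyle et al., 2019). Implementations often allow clipping. C51 uses $[-10,10]$, although its reward range and discount factor permit returns in $[-100,100]$.

Adaptive distributional double Q-learning (ADDQ) was introduced by Birr et al., 2024, and developed further in Döring et al., 2025. It keeps two categorical estimators and interpolates with a local weight $\beta$ between Q-learning ($\beta=1$) and the double Q-learning of van Hasselt, 2010 ($\beta=0$). A non-distributional predecessor is Zhang et al., 2017. Theorem 1 of Birr et al., 2024, proves almost sure convergence if rewards lie in $[R_{\min},R_{\max}]$ and

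$$[HR_{\min},HR_{\max}]\subseteq[\theta_1,\theta_m],\qquad H=\frac1{1-\gamma}.\tag{1}$$

This excludes the Gaussian rewards in the experiments of that article. It also forces a support of length proportional to $H$ even if all optimal Q-values are close to each other.

More is known for policy evaluation. Categorical temporal difference learning converges without (1), and the error caused by a short support can be bounded (Rowland et al., 2018, Theorem 1 and Proposition 4). Gerstenberg et al., 2024, treat unbounded rewards with varying projections, and Kaya and Hashemi, 2026, prove sharp finite-time rates. No action is selected from clipped estimates in these results. On the practical side, Chang et al., 2026, learn the support during training, and Kang and Kwon, 2026, report that training fails if the lowest atom is too high. The closest precedent for our negative results is Ren et al., 2021, who show that persistent approximation noise can create suboptimal fixed points of double Q-learning. In our examples no noise is added, and the failure comes from the projection.

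We determine how far the support must extend beyond $Q^*$. We (i) prove a convergence theorem for ADDQ without (1) that contains the earlier one, (ii) give examples showing that its margins have the right order, and (iii) derive a cap on the weights that makes narrow supports safe.

The table summarises the results for $H\to\infty$, on MDPs with $1$-sub-Gaussian temporal difference errors, positive action gaps in $[1,4]$, and atom spacing at most $1$. Each entry is, up to constant factors, the smallest margin which guarantees that greedy actions are eventually optimal for all initial tables and all Robbins-Monro step sizes. We write $\chi=(1-\beta_0)H$.

| weights | above $\max Q^*$ | below $\min Q^*$ |
|---|---|---|
| $\beta=1$ | $\sqrt{H\log H}$ | $\sqrt{H\log H}$ |
| worst rule with $\beta\ge\beta_0$ | $\sqrt{H\log H}$ | $\sqrt{H\log H}+\min\{H,\chi\log(2+\chi)\}$ |
| $\beta=0$, or the rule of Birr et al. | $\sqrt{H\log H}$ | $H$ |
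| capped weights (Section 3) | $\sqrt{H\log H}$ | $\sqrt{H\log H}$ |

## 2 Problem setting and heuristics

Consider an MDP with finitely many states and actions and discount factor $\gamma\in(0,1)$. Playing $a$ in $s$ produces a reward and a next state $(R,S')\sim p(\cdot\mid s,a)$. We write $\mathbb E_{s,a}$ for the corresponding expectation and assume only $\mathbb E_{s,a}|R|<\infty$. Let $V^*(s)=\max_aQ^*(s,a)$. The action gaps are $g(s,a)=V^*(s)-Q^*(s,a)$. The largest gap is $\Gamma$ and the smallest positive gap is $\Delta$, with $\Delta=\infty$ if there is none.

The MDP has *noise level* $\sigma\ge0$ if

$$\mathbb E_{s,a}\exp\big(\lambda(R+\gamma V^*(S')-Q^*(s,a))\big)\le\exp(\lambda^2\sigma^2/2)\quad\text{for all }s,a\text{ and }\lambda\in\mathbb R.$$

For example, if $|R|\le1$ and $\max V^*-\min V^*\le D$, Hoeffding's lemma gives $\sigma=1+D/2$.

Let $\mathcal P$ be the set of probability measures on the $m\ge2$ atoms, and let $h$ be the largest distance between neighbouring atoms. We use the probabilistic description of the categorical projection $\Pi$ (see Bellemare et al., 2023): a point is clipped to $[\theta_1,\theta_m]$ and then rounded at random, without bias, to a neighbouring atom. The image of a measure $\nu$ under $z\mapsto r+\gamma z$ is denoted by $b_{r,\gamma}\#\nu$. Noise and rounding combine into the scale

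$$v=\sqrt{\frac{\sigma^2+h^2/4}{1-\gamma^2}}.$$

The following heuristic explains the results. Under any policy, the return equals $Q^*$ plus a discounted sum of martingale differences minus the discounted sum of the gaps of the actions played. The martingale has size $v$, and gaps only lower the return. The top atom is therefore rarely reached if it lies a few multiples of $v$ above $Q^*$. Bad policies can still reach the bottom atom. Q-learning tolerates this, as the clipped returns remain below $Q^*$.

With two estimators, clipping from below is more dangerous. Its effect depends on the shape of a distribution, so it can affect the two copies differently and keep their means apart. The double estimator turns this disagreement into a negative bias of up to $(1-\beta)\Gamma$ per step, or $(1-\beta)H\Gamma$ in total. If that brings enough mass to the bottom atom, the disagreement sustains itself.

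## 3 Tabular ADDQ on narrow supports

We index the copies by $i\in\{A,B\}$ and write $\bar\imath$ for the other copy. The tables have entries $\eta^i_t(s,a)\in\mathcal P$ with means $Q^i_t(s,a)$.

**Algorithm 1** (ADDQ, tabular categorical setting; Birr et al., 2024). At time $t$:

1. Choose a pair $(s_t,a_t)$, a step size $\alpha_t(s_t,a_t)\in[0,1]$, greedy actions $\pi^i_t(s)\in\arg\max_aQ^i_t(s,a)$ and weights $\beta^i_t(s)\in[0,1]$. Put
$$\nu^i_t(s)=\beta^i_t(s)\,\eta^i_t(s,\pi^i_t(s))+(1-\beta^i_t(s))\,\eta^{\bar\imath}_t(s,\pi^i_t(s)).$$
2. Sample a transition $(R_t,S_{t+1})$ and a copy $i=i_t$.
3. Leave all other entries unchanged and set
$$\eta^i_{t+1}(s_t,a_t)=(1-\alpha_t(s_t,a_t))\,\eta^i_t(s_t,a_t)+\alpha_t(s_t,a_t)\,\Pi\big(b_{R_t,\gamma}\#\nu^i_t(S_{t+1})\big).$$

We set $\alpha_t(s,a)=0$ for $(s,a)\ne(s_t,a_t)$ and keep the remaining assumptions of the earlier theorem.

- **(A1)** Almost surely, $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$ for all $(s,a)$.
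- **(A2)** The tables and the choices in step 1 are measurable with respect to the past $\mathcal F_t$. Given $\mathcal F_t$, the transition has law $p(\cdot\mid s_t,a_t)$ and $i_t$ is an independent fair coin.
- **(A3)** Almost surely, $|\beta^A_t(S_{t+1})-\beta^B_t(S_{t+1})|\to0$.

The weight that is used may thus depend on the past, the updated pair and the next state. We describe the strength of the double estimator by constants $\beta_0\in[0,1]$ and $c\ge0$ such that, for all $t,s,i$,

$$\beta^i_t(s)\ge\beta_0,\qquad(1-\beta^i_t(s))\min\big\{\Gamma,\,(Q^i_t-Q^{\bar\imath}_t)(s,\pi^i_t(s))\big\}\le c.\tag{2}$$

This is no restriction, since $\beta_0=0$ is always allowed and $c=(1-\beta_0)\Gamma$ is always valid. Put

$$\chi=(1-\beta_0)H,\qquad u=\min\{H\Gamma,\;64\,cH\log(10+10\chi)\}.$$

For $c=(1-\beta_0)\Gamma$ this reads $u=\Gamma\min\{H,64\chi\log(10+10\chi)\}$.

**Theorem 1.** *Run Algorithm 1 from arbitrary initial tables under (A1)–(A3), with $\beta_0,c$ as in (2). Define $\varepsilon$ in one of the following two ways.*

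*(a) For arbitrary atoms and integrable rewards, let*
$$\varepsilon=(1+\chi)^2H\Big(\max_{s,a}\mathbb E_{s,a}(R-\theta_m/H)^++\max_{s,a}\mathbb E_{s,a}(\theta_1/H-R)^+\Big).$$

*(b) If the MDP has noise level $\sigma$ and, for some $w\ge v$,*
$$\theta_m\ge\max Q^*+w,\qquad\theta_1\le\min Q^*-w-u,$$
*let $\varepsilon=3H^4v\exp(-w^2/(2v^2))$.*

*Then, almost surely, $\limsup_t\|Q^i_t-Q^*\|_\infty\le\varepsilon$ for both copies. If $\varepsilon<\Delta$, then almost surely all greedy actions of both copies are optimal from some time on.*

*If $\varepsilon<\Delta$ and the optimal policy $\pi^*$ is unique, both tables converge almost surely in Cramér distance to the fixed point $\eta^*_C$ of the projected distributional Bellman operator of $\pi^*$. The greedy policy of $\eta^*_C$ is $\pi^*$.*

The proof is in Appendix A. Under (1), part (a) gives $\varepsilon=0$ and recovers Theorem 1 of Birr et al., 2024. Part (b) is the main result. It involves neither the range of the rewards nor the returns of suboptimal policies, and an accuracy $\varepsilon\le v$ is reached with

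$$w=v\sqrt{2\log(3H^4v/\varepsilon)}.$$

Clipping need not be rare during learning under the assumptions of (b). The proof has to show that the algorithm leaves the region in which clipping is substantial.

**Choice of adaptive $\beta$:** The margin $u$ is small if the bias term in (2) is small, and the agent can enforce this. Let $\hat\beta_t(s)\in[0,1]$ be any $\mathcal F_t$-measurable proposal, for instance the variance-based rule of Birr et al., 2024. With $d_t(s)=\max_a|Q^A_t(s,a)-Q^B_t(s,a)|$ and the convention $c/0=\infty$, use

$$\beta^A_t(s)=\beta^B_t(s)=\max\Big\{\hat\beta_t(s),\,1-\frac c{d_t(s)}\Big\},\qquad0<c\le\frac v{64H\log(20H)}.\tag{3}$$

**Corollary 2.** *Assume (A1), (A2) and noise level $\sigma$, and use the weights (3). If $w\ge v$ and*
$$[\min Q^*-w-v,\;\max Q^*+w]\subseteq[\theta_1,\theta_m],$$
*then the conclusions of Theorem 1(b) hold. If moreover $\varepsilon<\Delta$ and the optimal policy is unique, then almost surely the weights differ from the proposal only finitely often.*

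*Proof.* Condition (A3) is immediate, and (2) holds with $\beta_0=0$. Hence $u\le v$. If both tables converge to $\eta^*_C$, then eventually $d_t(s)\le c$ for all $s$. □

For bounded rewards and fixed $D$, $\Delta$ and $h$, it follows that $O(\sqrt{H\log H})$ suitably placed atoms suffice. Condition (1) requires order $H$ atoms at the same spacing.

## 4 Lower bounds on the margins

We start with the margin $w$, which is needed on both sides and for all weights. The proofs for this section are in Appendix B.

**Proposition 3.** *Let $\sigma>0$ and $X\sim\mathcal N(0,\sigma^2/(1-\gamma^2))$. Suppose that $w\ge\Delta>0$ and $\gamma\,\mathbb E(X-w)^+>\Delta$. There is a three-state MDP with noise level $\sigma$, a unique optimal policy and optimal Q-values in $\{-\Delta,0\}$ that has the following property. If $\theta_m=w$ and $\theta_1$ is sufficiently negative, then under (A1) and (A2), for any weights and any spacing, almost surely both copies eventually prefer a suboptimal action. There is another such MDP for $\theta_1=-w$ and sufficiently large $\theta_m$.*

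Since $\log\mathbb E(X-w)^+\sim-w^2/(2\operatorname{Var}X)$ as $w\to\infty$, the necessary margin for $\Delta\to0$ is at least

$$(1-o(1))\,\frac{\sigma}{\sqrt{1-\gamma^2}}\sqrt{2\log(1/\Delta)}.$$

This agrees with Theorem 1(b), including the leading constant, when $h/\sigma\to0$. For fixed $\sigma,\Delta,h$ and $H\to\infty$, both bounds have order $\sqrt{H\log H}$.

We now turn to $u$. Say that ADDQ *can be trapped* if there are initial tables and a state $x$ with the following property. For every $p<1$ there is $a_0>0$ such that, under (A1), (A2) and the almost sure bound $\max_{s,a}\sum_t\alpha_t(s,a)^2\le a_0$, with probability at least $p$ neither copy ever has an optimal greedy action in $x$.

**Theorem 4.** *In each of the following cases there is an MDP with at most four states, a unique optimal policy, noise level $0$, and*
$$|R|\le8,\qquad-8\le Q^*\le0,\qquad1\le\Delta\le\Gamma\le4,$$
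*on which ADDQ can be trapped with $\theta_1=-L$ and any $\theta_m\ge0$.*

*(i) Let $\bar\beta\in[0,1)$ and $8\le L\le(1-\bar\beta)H/160$. The claim holds for every weight rule with values in $[0,\bar\beta]$, provided $2-L$, $3-L$ and $4-L$ are atoms.*

*(ii) Let $\chi=(1-\beta_0)H$ exceed a universal constant, and let*
$$L=\min\Big\{\frac H2,\;\frac\chi{2400}\log\frac\chi{200}\Big\}.$$
*The claim holds for a rule $\beta^A=\beta^B$ with values in $\{\beta_0,1\}$, provided $h$ is sufficiently small.*

Part (i) covers categorical double Q-learning and the rule of Birr et al., 2024, whose values are $1/4$, $1/2$ and $3/4$. Both need a lower margin of order $H$. Part (ii) shows that $\Gamma\min\{H,\chi\log\chi\}$ is the correct order for the class of weights $\beta\ge\beta_0$, including the logarithm.

In both examples $v\to0$ as $h\to0$. For $\theta_m\ge1$ and fine spacing, Theorem 1 and Corollary 2 therefore show that categorical Q-learning and capped ADDQ find the optimal policy on the same atoms from all initial tables.

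## 5 Summary and limitations

For tabular categorical ADDQ, the support assumption (1) can be replaced by margins around $Q^*$. The upper margin depends on noise and rounding but not on the weights. The lower margin also depends on the strength of the double estimator, and the cap (3) removes this dependence.

The results are asymptotic and concern the mixture update. They do not cover cross-entropy steps, quantile representations or function approximation. Placing a narrow support requires prior bounds on $Q^*$, and the numerical constants are not optimised. The traps use constructed initial tables and small step sizes. The logarithm in Theorem 4(ii) is obtained for a two-valued rule. For a constant weight $\beta$ we only prove the lower bound of order $(1-\beta)H$ in part (i).

## A Convergence proof

With clipping, the means no longer satisfy a closed recursion. We therefore represent every accumulation point of the tables as the law of a clipped and rounded return under a history-dependent policy, and estimate the clipping along its trajectories.

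Several ingredients are classical. The separation of the noise follows Tsitsiklis, 1994, and the representation resembles the action-replay process of Watkins and Dayan, 1992. The comparison of the two copies extends van Hasselt, 2010, and Birr et al., 2024. We unroll a reflected recursion as in Loynes, 1962, and pass from conditional first moments to exponential tails as in Khasminskii, 1959.

**Remark 5 (Notation).** Write $\langle\mu\rangle$ for the mean of $\mu$. For $\nu\in\mathcal P^{\mathcal S}$, draw $(R,S')\sim p(\cdot\mid s,a)$ and then $Z\sim\nu(S')$. Let $\mathcal B_{s,a}\nu$ be the projection of the law of $R+\gamma Z$, and define the overflows

$$o^+_{s,a}(\nu)=\mathbb E(R+\gamma Z-\theta_m)^+,\qquad o^-_{s,a}(\nu)=\mathbb E(\theta_1-R-\gamma Z)^+.$$

All three maps are affine in $\nu$. Since rounding is unbiased,

$$\langle\mathcal B_{s,a}\nu\rangle=\mathbb E_{s,a}\big[R+\gamma\langle\nu(S')\rangle\big]+o^-_{s,a}(\nu)-o^+_{s,a}(\nu).\tag{4}$$

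If $f$ is $1$-Lipschitz, so is $y\mapsto\int f\,d\Pi\delta_y$, because it interpolates $f$ linearly between the atoms and is constant outside. By duality, the Wasserstein distance satisfies the known estimate

$$W_1(\mathcal B_{s,a}\nu,\mathcal B_{s,a}\nu')\le\gamma\max_{s'}W_1(\nu(s'),\nu'(s')).\tag{5}$$

We also use an elementary fact. If $x_{t+1}\le(1-\lambda_t)x_t+\lambda_ty_t$ with $\lambda_t\in[0,1]$ and $\sum_t\lambda_t=\infty$, then

$$\limsup_tx_t\le\limsup_{t:\,\lambda_t>0}y_t.\tag{6}$$

**Lemma 6.** *Assume (A1) and (A2), and put $\lambda_t=\alpha_t(s,a)/2$. Define $\bar\eta^i_0=\eta^i_0$ and*
$$\bar\eta^i_{t+1}(s,a)=(1-\lambda_t)\bar\eta^i_t(s,a)+\lambda_t\mathcal B_{s,a}\nu^i_t.$$
*Then $n^i_t=\eta^i_t-\bar\eta^i_t$ tends to zero almost surely. If $\sum_t\alpha_t(s,a)^2\le a_0$ almost surely, then $\mathbb E\sup_t\|n^i_t(s,a)\|_2^2\le32a_0$, where $\|\cdot\|_2$ is the Euclidean norm of the vector of masses.*

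*Proof.* Fix $i,s,a$ and drop them from the notation. The increment $\eta_{t+1}-\eta_t$ has norm at most $\sqrt2\alpha_t$ and conditional mean $\lambda_t(\mathcal B\nu_t-\eta_t)$. Let $M_t$ be the sum of the first $t$ centred increments. This martingale has conditional variances at most $2\alpha_t^2$, so it converges almost surely.

We have $n_{t+1}=(1-\lambda_t)n_t+M_{t+1}-M_t$, or equivalently

$$M_{t+1}-n_{t+1}=(1-\lambda_t)(M_t-n_t)+\lambda_tM_t.$$

By (6), $M_t-n_t$ has the same limit as $M_t$. The recursion also gives $\sup_t\|n_t\|_2\le2\sup_t\|M_t\|_2$, and Doob's inequality yields the last claim. □

From now on we fix a run on which (A1) holds and $n^i_t\to0$. For the proof of Theorem 1 we also require

$$\sum_{s'}p(s'\mid s_t,a_t)\,|\beta^A_t(s')-\beta^B_t(s')|\to0.\tag{7}$$

Under (A3) this holds almost surely. Indeed, if uniformly bounded variables $U_t$ tend to zero almost surely, then so do $\mathbb E[U_t\mid\mathcal F_t]$ (Blackwell and Dubins, 1962). In the rest of this appendix, expectations refer to auxiliary randomness and the run stays fixed.

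We record how much each entry has gained from clipping at the bottom. Set $C^i_0=0$ and

$$C^i_{t+1}(s,a)=(1-\lambda_t)C^i_t(s,a)+\lambda_t\big(o^-_{s,a}(\nu^i_t)+\gamma\mathbb E_{s,a}\hat C^i_t(S')\big),$$

where $\hat C^i_t$ is formed from $C^A_t,C^B_t$ exactly as $\nu^i_t$ is formed from $\eta^A_t,\eta^B_t$. Since $Z\ge\theta_1$ in the definition of $o^-$, induction gives

$$0\le C^i_t\le H\max_{s,a}\mathbb E_{s,a}(\theta_1/H-R)^+.\tag{8}$$

Thus $(\bar\eta^i_t,C^i_t)(s,a)$ is a running average of the *targets* $\hat{\mathcal B}_{s,a}(\nu^i_t,\hat C^i_t)$, where

$$\hat{\mathcal B}_{s,a}(\nu,\hat C)=\big(\mathcal B_{s,a}\nu,\;o^-_{s,a}(\nu)+\gamma\mathbb E_{s,a}\hat C(S')\big).$$

Let $\Omega(s,a)$ be the convex hull of the accumulation points of the two sequences $(\eta^i_t,C^i_t)(s,a)$. Let $\mathcal A_\infty(s)$ be the set of actions that maximise $Q^A_t(s,\cdot)$ or $Q^B_t(s,\cdot)$ for infinitely many $t$, and put

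$$\Omega=\prod_s\operatorname{conv}\bigcup_{a\in\mathcal A_\infty(s)}\Omega(s,a).$$

These sets are compact and convex, and the distance from $(\nu^i_t,\hat C^i_t)$ to $\Omega$ tends to zero. The distance to the compact convex set $\hat{\mathcal B}_{s,a}(\Omega)$ is a convex function. Applying (6) to it gives

$$\Omega(s,a)\subseteq\hat{\mathcal B}_{s,a}(\Omega).\tag{9}$$

Finally, let

$$\kappa=\max_{s,a}\max_{(\nu,\hat C)\in\Omega}o^+_{s,a}(\nu),\qquad T=\limsup_t\max_{i,s,a}C^i_t(s,a).$$

**Lemma 7.** *Let $(\nu,\hat C)\in\Omega$ and $(\mu,C)=\hat{\mathcal B}_{s,a}(\nu,\hat C)$. On an auxiliary probability space there is a process $(S_k,A_k,R_k,Z_k)_{k\ge0}$ with $(S_0,A_0)=(s,a)$ and the following properties, where $\mathcal G_k=\sigma(S_0,A_0,R_0,\dots,R_{k-1},S_k,A_k)$.*

*(P1) Given $\mathcal G_k$, the pair $(R_k,S_{k+1})$ has law $p(\cdot\mid S_k,A_k)$. For $k\ge1$, $A_k\in\mathcal A_\infty(S_k)$.*

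*(P2) $Z_0$ has law $\mu$. For $k\ge1$, the law of $Z_k$ given $\mathcal G_k$ is the first component of a point of $\Omega(S_k,A_k)$.*

*(P3) Given $\mathcal G_\infty$ and $(Z_j)_{j>k}$, the law of $Z_k$ is $\Pi\delta_{R_k+\gamma Z_{k+1}}$.*

*(P4) The variables $O^+_k=(R_k+\gamma Z_{k+1}-\theta_m)^+$ and $O^-_k=(\theta_1-R_k-\gamma Z_{k+1})^+$ satisfy*
$$\mathbb EO^+_0=o^+_{s,a}(\nu),\qquad\mathbb EO^+_k\le\kappa,\qquad\sum_{k\ge0}\gamma^k\,\mathbb EO^-_k=C.$$

By (9), the lemma applies to every $(\mu,C)\in\Omega(s,a)$. We prove it at the end of this appendix.

*Proof of Theorem 1.* Put

$$e_\pm=\limsup_t\max_{i,s,a}\big(\pm(Q^i_t-Q^*)(s,a)\big)^+,\qquad d=\limsup_t\|Q^A_t-Q^B_t\|_\infty.$$

Comparing an action that is greedy infinitely often with an optimal action gives

$$g(s,a)\le e_++e_-\qquad\text{for }a\in\mathcal A_\infty(s).\tag{10}$$

The first three steps show that $e_++e_-\le\varepsilon$.

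**Step 1: Mean values in terms of the clipping.** By Lemma 6 and (6), the upper limit of an affine function of $(\eta^A_t,\eta^B_t,C^A_t,C^B_t)(s,a)$ is at most the upper limit of the same function of the targets, taken along the update times of $(s,a)$. We use this three times.

*Overestimation.* Let $f_0=\limsup_t\max_{i,s,a}(Q^i_t-Q^*-C^i_t)^+$. By (4) and the Bellman equation, the target of $Q^i_t-Q^*-C^i_t$ is at most

$$\gamma\mathbb E_{s,a}\big[\langle\nu^i_t(S')\rangle-V^*(S')-\hat C^i_t(S')\big]\le\gamma f_0+o(1).$$

Hence $f_0=0$ and $e_+\le T$.

*Disagreement.* Let $f_1=\limsup_t\max_{i,s,a}(Q^i_t-Q^{\bar\imath}_t-C^i_t)^+$, so that $d\le f_1+T$. Fix $t$ and a next state, suppress both in the notation, and write $a^*=\pi^A$, $b^*=\pi^B$, $\beta=\beta^A$. Up to an error of at most $|\beta^A-\beta^B|(\theta_m-\theta_1)$, the difference $\langle\nu^A\rangle-\langle\nu^B\rangle$ equals

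$$\beta\big(Q^A(a^*)-Q^B(b^*)\big)+(1-\beta)\big(Q^B(a^*)-Q^A(b^*)\big).$$

Since $Q^B(a^*)\le Q^B(b^*)$, this is at most

$$\beta\,(Q^A-Q^B)(a^*)+(1-\beta)(Q^B-Q^A)(b^*).$$

After subtracting $\hat C^A\ge\beta C^A(a^*)$, we obtain at most

$$\beta f_1+(1-\beta)(f_1+T)+o(1)\le f_1+(1-\beta_0)T+o(1).$$

In the target of $Q^A-Q^B-C^A$ the term $o^-(\nu^A)$ cancels, and the only overflow with a positive sign is $o^+(\nu^B)\le\kappa+o(1)$. The error from unequal weights vanishes by (7). The same argument applies with $A$ and $B$ exchanged, so

$$f_1\le\gamma\big(f_1+(1-\beta_0)T\big)+\kappa.$$

With $K=1+\gamma\chi\le H$, this gives $d\le KT+H\kappa$.

*Underestimation.* At a state $s$, the greedy action $a^*$ of copy $i$ satisfies

$$Q^i_t(s,a^*)\ge V^*(s)-e_--o(1),\qquad Q^{\bar\imath}_t(s,a^*)\ge V^*(s)-\Gamma-e_--o(1).$$

Consequently,

$$\langle\nu^i_t(s)\rangle\ge V^*(s)-e_--(1-\beta^i_t(s))\min\big\{\Gamma,(Q^i_t-Q^{\bar\imath}_t)(s,a^*)\big\}-o(1).$$

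By (2) and (4), we get $e_-\le\gamma\big(e_-+\min\{c,(1-\beta_0)d\}\big)+\kappa$. In particular $e_-\le\gamma\chi d+H\kappa$. Combining the three estimates yields

$$e_-\le cH+H\kappa,\qquad e_++e_-\le K^2T+KH\kappa.\tag{11}$$

In case (a), the bound $e_++e_-\le\varepsilon$ follows from (8), (11) and $\kappa\le\max_{s,a}\mathbb E_{s,a}(R-\theta_m/H)^+$. Steps 2 and 3 treat case (b).

**Step 2: Clipping at the top.** Consider a process from Lemma 7. Let $\rho_k$ be the rounding error, that is, $Z_k$ minus the clipped value of $R_k+\gamma Z_{k+1}$. Define

$$\xi_k=R_k+\gamma V^*(S_{k+1})-Q^*(S_k,A_k),\qquad X_k=\sum_{j\ge k}\gamma^{j-k}(\xi_j+\gamma\rho_{j+1}).$$

The series converges almost surely and in $L^1$, and $\mathbb E[X_k\mid\mathcal G_k]=0$.

Under the conditioning in (P3), $\rho_k$ is centred and takes values in an interval of length at most $h$. By Hoeffding's lemma (Hoeffding, 1963), its conditional moment generating function is at most $\exp(\lambda^2h^2/8)$. In a partial sum of $X_k$, integrate first the $\rho_j$ in increasing order of $j$, and then the $\xi_j$ in decreasing order. Fatou's lemma gives

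$$\mathbb E[\exp(\lambda X_k)\mid\mathcal G_k]\le\exp(\lambda^2v^2/2).$$

Using $y^+\le\exp(\lambda y-1)/\lambda$ with $\lambda=w/v^2$, and $w\ge v$, we obtain

$$\mathbb E[(\pm X_k-w)^+\mid\mathcal G_k]\le\tau:=\tfrac38v\exp(-w^2/(2v^2)).\tag{12}$$

Note that $\varepsilon=8H^4\tau$.

Write $g_k=g(S_k,A_k)$ and $N_k=Z_k-\rho_k-Q^*(S_k,A_k)-X_k$. The definitions give

$$R_k+\gamma Z_{k+1}-Q^*(S_k,A_k)=X_k+\gamma(N_{k+1}-g_{k+1}).\tag{13}$$

Clipping adds $O^-_k-O^+_k$ to $R_k+\gamma Z_{k+1}$. Its result is also at most the maximum of $R_k+\gamma Z_{k+1}$ and $\theta_1\le Q^*(S_k,A_k)-w-u$. Hence

$$N_k=\gamma(N_{k+1}-g_{k+1})+O^-_k-O^+_k,\tag{14}$$

$$N_k\le\max\{\gamma(N_{k+1}-g_{k+1}),\,-X_k-w-u\}.\tag{15}$$

Define

$$\Gamma_{k,n}=\sum_{j=1}^n\gamma^jg_{k+j},\qquad I_k=\inf_{j\ge0}\,(\gamma^ju+\Gamma_{k,j}),\qquad J_k=\sum_{j\ge0}\gamma^j(-X_{k+j}-w)^+.$$

Iterating (15) $n$ times shows that $N_k\le\max\{\gamma^nN_{k+n}-\Gamma_{k,n},\,J_k-I_k\}$. Here $\gamma^nN_{k+n}\to0$ almost surely, because $N_{k+n}+X_{k+n}$ is bounded and $\gamma^nX_{k+n}$ is the tail of a convergent series. Since $0\le I_k\le\Gamma_{k,\infty}$, we conclude that

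$$N_k\le J_k-I_k,\qquad\mathbb E[J_k\mid\mathcal G_k]\le H\tau.\tag{16}$$

By (13), (16) and the upper margin, $O^+_0\le(X_0-w)^++\gamma J_1$. Thus $o^+_{s,a}(\nu)\le\tau+\gamma H\tau=H\tau$. Moreover, $\langle\mu\rangle-Q^*(s,a)=\mathbb EN_0\le H\tau$. These bounds hold for every point of $\Omega$, so (9) gives

$$\kappa\le H\tau,\qquad e_+\le H\tau.\tag{17}$$

**Step 3: Clipping at the bottom.** Choose $(s,a)$ and $(\mu,C)\in\Omega(s,a)$ with $C=T$, and take a corresponding process from Lemma 7. Summing (14) gives

$$\sum_k\gamma^kO^-_k=N_0+\Gamma_{0,\infty}+\sum_k\gamma^kO^+_k.$$

Put $M=\Gamma_{0,\infty}-I_0=\sup_j\gamma^j(\Gamma_{j,\infty}-u)$. Then (P4), (16) and (17) imply $T\le2H^2\tau+\mathbb EM$. By (11),

$$e_++e_-\le3H^4\tau+K^2\,\mathbb EM.\tag{18}$$

If $u=H\Gamma$, then $M=0$ and we are done. Assume therefore that $u=64cH\log(10+10\chi)$, and let $r=e_-+H\tau>0$. By (11) and (17),

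$$e_++e_-\le r\le cH+2H^2\tau.$$

If $cH\le2H^2\tau$, the right-hand side is at most $4H^2\tau\le\varepsilon$. Otherwise $r\le2cH$, and therefore

$$u\ge16r\log(100K^2)\ge6r.\tag{19}$$

We show that discounted sums of gaps have exponential tails on the scale $r$. By (P2) and the choice of $\mu$, we have $\mathbb E[N_k\mid\mathcal G_k]\ge-e_-$ for all $k\ge0$. Hence (16) gives $\mathbb E[I_k\mid\mathcal G_k]\le r$.

Let $n$ be the smallest integer with $\gamma^n\le1/2$. Distinguishing $j<n$ and $j\ge n$ in the definition of $I_k$ shows that $I_k\ge\min\{u/2,\Gamma_{k,n}\}$. By (19) and Markov's inequality,

$$\mathbb P(\Gamma_{k,n}>3r\mid\mathcal G_k)\le1/3.\tag{20}$$

By (10), all gaps $g_j$ with $j\ge1$ are at most $r$. For an integer $l\ge0$, let $\vartheta$ be the first $j$ with $\Gamma_{k,j}>4lr$. Then $\{\vartheta=j\}\in\mathcal G_{k+j}$. On the event $\{\vartheta\le n\}=\{\Gamma_{k,n}>4lr\}$ we have

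$$\Gamma_{k,n}\le4lr+r+\Gamma_{k+\vartheta,n}.$$

Applying (20) at time $k+\vartheta$ gives $\mathbb P(\Gamma_{k,n}>4(l+1)r)\le\frac13\mathbb P(\Gamma_{k,n}>4lr)$. Thus $\mathbb P(\Gamma_{k,n}>y)\le3^{1-y/(4r)}$ for $y\ge0$, and integration yields

$$\mathbb E(\Gamma_{k,n}-y)^+\le11r\exp(-y/(4r)).\tag{21}$$

For $qn\le j<(q+1)n$ we have $\gamma^j\Gamma_{j,\infty}\le\gamma^{qn}\Gamma_{qn,\infty}$ and $\gamma^j\ge\gamma^{qn}/2$. Also $\Gamma_{qn,\infty}\le\sum_{l\ge0}2^{-l}\Gamma_{(q+l)n,n}$. Hence

$$M\le\sum_{q\ge0}2^{-q}(\Gamma_{qn,\infty}-u/2)^+\le\sum_{q,l\ge0}2^{-q-l}(\Gamma_{(q+l)n,n}-u/4)^+.$$

By (21) and (19), $\mathbb EM\le44r\exp(-u/(16r))\le r/(2K^2)$. Inserting this into (18) gives

$$e_++e_-\le3H^4\tau+\tfrac12(e_-+H\tau),$$

so $e_++e_-\le7H^4\tau\le\varepsilon$.

**Step 4: Convergence of return distributions.** Suppose $\varepsilon<\Delta$. By (10), every action in $\mathcal A_\infty(s)$ is optimal, which is the claim about greedy actions.

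If $\pi^*$ is unique, then $\mathcal A_\infty(s)=\{\pi^*(s)\}$. By (5), the projected operator of $\pi^*$ has a unique fixed point $\eta^*_C$. Let $W$ be the maximum of $W_1(\mu,\eta^*_C(s,a))$ over all $(s,a)$ and $(\mu,C)\in\Omega(s,a)$. By (9), (5) and convexity of $W_1$, we have $W\le\gamma W$. Hence $\eta^*_C$ is the only accumulation point of either table. On the compact simplex $\mathcal P$, the Wasserstein and Cramér distances induce the same topology, so both tables converge in Cramér distance.

The means of $\eta^*_C$ lie between $Q^*-e_-$ and $Q^*+e_+$. Since $e_++e_-<\Delta$, its greedy policy is $\pi^*$. □

*Proof of Lemma 7.* We first construct the trajectory, together with $\mathcal G_k$-measurable points $\omega_k\in\Omega$. Start with $\omega_0=(\nu,\hat C)$ and $(\mu_0,C_0)=(\mu,C)$.

At stage $k$, draw $(R_k,S_{k+1})$ from $p(\cdot\mid S_k,A_k)$. The component $\omega_k(S_{k+1})$ is a convex combination of one point from each $\Omega(S_{k+1},a')$, $a'\in\mathcal A_\infty(S_{k+1})$. Draw $A_{k+1}$ according to its coefficients, and call the selected point $(\mu_{k+1},C_{k+1})$. By (9), choose $\omega_{k+1}\in\Omega$ with

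$$(\mu_{k+1},C_{k+1})=\hat{\mathcal B}_{S_{k+1},A_{k+1}}(\omega_{k+1}).$$

At each stage these choices are indexed by finitely many state-action histories, so they are measurable. This gives (P1).

For a fixed $n$, draw $Z_n\sim\mu_n$ given $\mathcal G_n$. Then draw $Z_{n-1},\dots,Z_0$ successively with $Z_k\sim\Pi\delta_{R_k+\gamma Z_{k+1}}$. Backward induction shows two facts. Given $(\mathcal G_k,R_k,S_{k+1})$, the law of $Z_{k+1}$ is the first component of $\omega_k(S_{k+1})$. Given $\mathcal G_k$, the law of $Z_k$ is $\mu_k$.

The constructions for different $n$ are therefore consistent, and Kolmogorov's extension theorem gives an infinite process satisfying (P2). Property (P3) holds when we condition on $\mathcal G_n$ and $Z_{k+1},\dots,Z_n$, for every $n>k$. It follows as stated by martingale convergence.

Finally, $\mathbb E[O^\pm_k\mid\mathcal G_k]$ equals $o^\pm_{S_k,A_k}$ evaluated at the measures in $\omega_k$. This proves the first two claims of (P4) and shows that $C_k=\mathbb E[O^-_k+\gamma C_{k+1}\mid\mathcal G_k]$. As the $C_k$ are bounded, iteration gives the third claim. □

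## B Examples

### B.1 Gaussian rewards

*Proof of Proposition 3.* There are two absorbing states with one action each. State $y$ has $\mathcal N(0,\sigma^2)$ rewards and state $z$ has reward $0$. In state $x$, the action *risky* leads to $y$ with reward $0$, and *safe* leads to $z$ with reward $-\Delta$. Thus *risky* is optimal. Let $\theta_1<0$ and $\theta_m=w$.

The inclusion (9) and Lemma 7 use only (A1) and (A2). Represent an accumulation point at $y$ by Lemma 7, and put $X=\sum_k\gamma^kR_k$. Since $Z_k\le R_k+\gamma Z_{k+1}+O^-_k+\rho_k$,

$$R_0+\gamma Z_1\le X+\sum_{k\ge1}\gamma^k(O^-_k+\rho_k).$$

The rounding errors are centred given $\mathcal G_\infty$. Conditional Jensen's inequality therefore gives

$$\mathbb EZ_0=\mathbb E\min\{R_0+\gamma Z_1,w\}+\mathbb EO^-_0\le\mathbb E\min\{X,w\}+H\,\mathbb E(\theta_1/H-R_0)^+.$$

The right-hand side tends to $-\mathbb E(X-w)^+$ as $\theta_1\to-\infty$.

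Transitions with reward $0$ cause no clipping. By (9), all accumulation points at $z$ therefore have mean $0$. For sufficiently negative $\theta_1$, those at $(x,\textit{risky})$ have means below a constant smaller than $-\Delta$. Those at $(x,\textit{safe})$ have means at least $-\Delta$, because this transition is never clipped at the top. Both copies thus eventually prefer *safe*.

For the second MDP, exchange the two rewards in $x$ and take $\theta_1=-w$. By reflection, for large $\theta_m$ the accumulation points at $y$ have means above a constant larger than $\Delta/\gamma$. The suboptimal action *risky* then has a positive lower limit, while the value of *safe* tends to $0$. □

### B.2 A trap for all weights bounded away from one

*Proof of Theorem 4(i).* Put $\lambda=L/H\le(1-\bar\beta)/160$. The states are $x,y_5,y_7$, with the following transitions.

| state, action | probability: (reward, next state) |
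|---|---|
| $x$, *stay* | $1:(0,x)$ |
| $x$, *left* | $0.4:(-3-\lambda,x)$, $\;0.5:(2-\lambda,y_5)$, $\;0.1:(4-\lambda,y_7)$ |
| $x$, *right* | $0.6:(-2-\lambda,x)$, $\;0.4:(3-\lambda,y_5)$ |
| $y_j$, single action | $1:(-j/\gamma,x)$ |

The Bellman equation is solved by $V^*(x)=0$ and $V^*(y_j)=-j/\gamma$. The three actions in $x$ have values $0$, $-3-\lambda$ and $-2-\lambda$. The rewards are balanced as in potential-based shaping (Ng et al., 1999), so that $R+\gamma V^*(S')$ is constant for each pair and the noise level is $0$. The stated bounds hold because $H\ge1280$.

We describe distributions through the height $\zeta=z+L$ above the bottom atom. A reward $R$ maps $\zeta$ to $R+\lambda+\gamma\zeta$ before projection. Let $f_j(\mu)=\int(\zeta-j)^+d\mu$, so that $f_0$ is the mean height. Initialise the following entries as shown, and all other entries at $\delta_0$.

| entry | initial law | $f_0$ | $f_2$ | $f_3$ |
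|---|---|---|---|---|
| $A$, *left* | $0.38\delta_0+0.52\delta_2+0.1\delta_4$ | 1.44 | 0.2 | 0.1 |
| $B$, *left* | $0.40\delta_0+0.50\delta_2+0.1\delta_4$ | 1.40 | 0.2 | 0.1 |
| $A$, *right* | $0.54\delta_0+0.06\delta_2+0.4\delta_3$ | 1.32 | 0.4 | 0 |
| $B$, *right* | $0.48\delta_0+0.12\delta_2+0.4\delta_3$ | 1.44 | 0.4 | 0 |

By Lemma 6, for small $a_0$ we have with probability at least $p$ that $|f_j(n^i_t(s,a))|\le\lambda$ for $j\in\{0,2,3\}$ and all $i,t,s,a$. On this event we prove by induction on $t$:

1. The entries at $y_5,y_7$ equal $\delta_0$, and the four tabulated entries are supported in $[0,4]$.
2. For these four entries, $f_2$ and $f_3$ are within $\lambda$ of the table, and $f_0$ is within $2\lambda$.
3. Both entries for *stay* have $f_0\le1.44-2.4\lambda$.

Since $4\lambda<0.04$, claims 2 and 3 imply that $A$ strictly prefers *left* and $B$ strictly prefers *right*. All claims hold at time $0$. Suppose they hold up to time $t$.

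At these times $\nu^A(x)$ is a mixture of the two *left* entries, and $\nu^B(x)$ is a mixture of the two *right* entries. A transition from $y_j$ therefore produces heights at most $-5+\lambda+4<0$, which are clipped to $0$. Under *left* or *right*, a transition to $x$ produces heights in $[0,2]$, also after rounding. A transition to some $y_j$ produces exactly the height $2$, $3$ or $4$. This proves claim 1 at time $t+1$. It also shows that the expected targets $\mathcal B_{x,a}\nu^i$ have exactly the tabulated values of $f_2$ and $f_3$.

The mean heights of the expected targets for *left* and *right* are

$$1.4+0.4\int(\gamma\zeta-3)^+d\nu^i(x)\qquad\text{and}\qquad1.2+0.6\int(\gamma\zeta-2)^+d\nu^i(x).$$

Replacing $\gamma$ by $1$ changes each integral by at most $4/H\le\lambda/2$. By claim 2, these means are therefore within $\lambda$ of the tabulated $f_0$. The expected target for *stay* is never clipped at the bottom, so its mean height is at most

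$$\lambda+f_0(\nu^i(x))\le1.44-0.04(1-\bar\beta)+3\lambda\le1.44-3.4\lambda.$$

Each entry of $\bar\eta^i_{t+1}$ is a convex combination of its initial value and of these expected targets. Adding the noise $n^i_{t+1}$ proves claims 2 and 3 at time $t+1$. Hence *stay* is never greedy. □

### B.3 A trap with the logarithmic factor

*Proof of Theorem 4(ii).* Put $\Lambda=\chi/200\le H/200$, so that $L=\min\{H/2,\Lambda\log\Lambda/12\}$. If $\chi$ exceeds a universal constant, then $\Lambda\ge100$ and $L\ge100\Lambda$. Define $q\in(0,1)$ by $\gamma(1-q)=1-1/\Lambda$. The states are $x,y_A,y_B,z$.

| state, action | reward | next state |
|---|---|---|
| $x$, *stay* | $-2(1-\gamma)$ | $x$ |
| $x$, $\textit{go}_i$ for $i=A,B$ | $-4$ | $y_i$ |
| $y_i$, *exit* | $2\gamma$ | $x$ |
| $y_i$, *wait* | $-1$ | $z$ with probability $q$, otherwise $y_i$ |
| $z$, single action | $0$ | $z$ |

Here $V^*(x)=-2$ and $V^*=0$ elsewhere. The unique optimal policy uses *stay* and *exit*. The noise level is $0$, and $\Delta=1$, $\Gamma=2$.

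Use the weight $\beta_0$ when $(x,\textit{stay})$ is updated, and the weight $1$ otherwise. Let $\pi^i$ choose $\textit{go}_i$ in $x$, *wait* in $y_i$ and *exit* in $y_{\bar\imath}$. Let $\Psi$ map a pair of tables to its expected targets, with the greedy actions replaced by $\pi^A$ and $\pi^B$. Let $\Psi_0$ be the same map with clipping but without rounding. As in (5), both maps are $\gamma$-contractions in the maximal $W_1$ distance on tables of laws on $[\theta_1,\theta_m]$. They differ by at most $h$, so their fixed points differ by at most $Hh$.

**Step 1: At the fixed point of $\Psi_0$, the policy $\pi^i$ is strictly greedy for copy $i$.** Let $G$ be geometric with parameter $q$ on $\{1,2,\dots\}$, and let $\Sigma=\sum_{j=0}^{G-1}\gamma^j$. Then $\mathbb E\Sigma=\Lambda$. Define

$$M_0=\min\{L,\Sigma\},\qquad M_1=\min\{L,4+\gamma M_0\},\qquad M_2=\min\{L,4+\gamma^2(M_1-2)\},$$

and $m_k=\mathbb EM_k$. Since $1+\gamma L\ge L$, the fixed point of copy $i$ has the following entries:

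- the law of $-M_0$ at $(y_i,\textit{wait})$;
- the law of $-M_1$ at $(x,\textit{go}_i)$;
- the law of $\gamma(2-M_1)$ at both *exit* entries;
- the law of $-M_2$ at $(x,\textit{go}_{\bar\imath})$.

For $n=\lceil2L\rceil\le3L$ we have $\sum_{j<n}\gamma^j\ge H(1-\exp(-2L/H))\ge L$, because $L\le H/2$. Therefore

$$\Lambda-m_0=\mathbb E(\Sigma-L)^+\ge\sum_{j\ge n}(1-1/\Lambda)^j\ge\Lambda\exp(-6L/\Lambda)\ge\sqrt\Lambda\ge10.$$

In particular $m_1\le m_0+4<\Lambda$. Moreover,

$$M_1\ge\gamma M_0+4\cdot\mathbf 1_{M_0\le L-4},\qquad M_2\ge\gamma^2M_1+2\cdot\mathbf 1_{M_1\le L-2}.$$

Both events have probability at least $0.98$ by Markov's inequality. As $(1-\gamma)\Lambda\le1/200$, we obtain

$$m_1\ge m_0+3.9,\qquad m_2\ge m_1+1.9.$$

Let $V=\gamma(2-m_1)>-\Lambda$ be the value of *exit*. We compare the actions in each state.

- In $y_i$, the action *wait* has value $-m_0>V$.
- In $y_{\bar\imath}$, the target for *wait* is not clipped, because $-1+\gamma^2(2-L)\ge-L$. Its mean is $-1+(1-1/\Lambda)V<V$.
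- In $x$, the action $\textit{go}_i$ has value $-m_1>-m_2$. The target for *stay* is not clipped, and its mean is
$$-2(1-\gamma)-\gamma\big(\beta_0m_1+(1-\beta_0)m_2\big)\le-m_1+\frac{m_1-1.9\gamma\chi}H<-m_1.$$

**Step 2: The algorithm stays near the fixed point.** For small $h$, the strict inequalities of Step 1 also hold at the fixed point $\eta^\circ$ of $\Psi$. They then hold on a closed ball of some radius $r>0$ around $\eta^\circ$, in the maximal $W_1$ distance. Start the algorithm at $\eta^\circ$.

The distance $W_1$ is induced by a norm on signed measures of total mass zero. By Lemma 6, for small $a_0$ all noise terms have norm at most $r/H$ at all times, with probability at least $p$. Work on this event and suppose that the tables have stayed in the ball up to time $t$. The greedy policies have then been $\pi^A$ and $\pi^B$, so all expected targets used so far lie within $\gamma r$ of $\eta^\circ$. By convexity the same holds for $\bar\eta_{t+1}$. Hence $\eta_{t+1}$ lies within $\gamma r+r/H=r$ of $\eta^\circ$.

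By induction the tables never leave the ball, and *stay* is never greedy. □
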